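\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{openquestion}[theorem]{Open question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Transcendental values of an extreme function]{Transcendental values of
an extreme function\\ for the Gomory--Johnson infinite group problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
K\"oppe and Zhou's electronic compendium evaluates the non--piecewise linear
extreme functions of Basu et al.\ only approximately at some points. We show
that algebraic arithmetic cannot remove this limitation: Basu et al.'s example
with $f=\frac12$ takes a transcendental value at $\frac18$. For rational
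parameters and gaps shrinking by a factor $q$ divisible by $4$, only K\"oppe and
Zhou's 1-slope function maps $\Q$ to $\Q$, and each of the other functions is
extreme on only finitely many finite cyclic groups. For Basu et al.'s example
with rational $f$, finite automata do give exact values at all rational points.
\end{abstract}

\maketitle

\section{Introduction}

Gomory and Johnson introduced the infinite group problem in 1972
\cite{GJ1,GJ2}. Its appeal is that one function, fixed in advance, supplies a
cutting plane for every tableau row with a given right-hand side. To use the
function one has to evaluate it, and this note is concerned with that step.

We work with a single row. Given $f\in(0,1)$, the feasible solutions are the
finitely supported $y\colon\R\to\Z_+$ with
\[
  \sum_{r\in\R} r\,y(r)\equiv f \pmod 1 .
\]
A function $\pi\colon\R\to\R_+$ is \emph{valid} if all of them satisfy
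$\sum_r\pi(r)y(r)\ge1$. A valid function is \emph{minimal} if no other valid
function lies below it, and \emph{extreme} if it is not the midpoint of two
distinct valid functions. Extreme functions are minimal. By \cite{GJ1},
minimality amounts to vanishing on $\Z$, subadditivity, and the identity
$\pi(x)+\pi(f-x)=1$. Further background can be found in the survey
\cite{survey}.

Continuous piecewise linear extreme functions with rational breakpoints are
easy to evaluate. If $f$ and the breakpoints lie in $\frac1M\Z$, the restriction
to $\frac1M\Z/\Z$ is extreme for the finite group problem \cite{GJ1,DRLM}. It is
then a vertex of a rational polytope, so rational rows give rational cuts.

Basu, Conforti, Cornu\'ejols and Zambelli \cite{BCCZ} found continuous extreme
functions $\psi$ that are not piecewise linear. They are built on a Cantor set
of measure $\mu>0$. K\"oppe and Zhou \cite[section~5]{KZ} added the limiting
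case $\mu=0$, a ``1-slope function,'' and put the whole family into their
Electronic Compendium as \texttt{bccz\_counterexample}.\footnote{Names in
typewriter font are those of the Compendium.} They remark that their
implementation is exact only on the closed intervals of negative slope, and they
ask for computational methods suited to such limit functions.

\medbreak
The purpose of this note is to find out how far that remark can be improved. We
consider rational parameters and gaps that shrink by an integer factor $q\ge3$
(section~\ref{s:formula}). The example given in \cite{BCCZ} has $q=4$ and
$\mu=f/2$.

For the 1-slope function the limitation disappears, since it maps $\Q$ to $\Q$.
When $4\mid q$, it is the only member of the family that does: in general $\psi$
is irrational at an asymptotic proportion $\mu$ of the dyadic rationals
(section~\ref{s:irrational}).

Algebraic numbers do not suffice either. For Basu et al.'s example with
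$f=\frac12$,
\begin{equation}\label{eq:eighth}
  \psi(\tfrac18)=-\tfrac14+2\sum_{j\ge0}(-1)^j2^{-2^j}=0.367218\ldots
\end{equation}
is transcendental. Whenever $q$ is a power of $2$ and $\mu=f/2$, the set
$\psi(\Q)$ generates a field of infinite transcendence degree
(section~\ref{s:transcendental}).

This arithmetic has polyhedral consequences (section~\ref{s:finite}). If
$4\mid q$ and $\mu>0$, the restriction of $\psi$ to the cyclic group of order
$M$ lies in the relative interior of a face of dimension $\Omega(\log M)$ of the
polytope of minimal functions. So $\psi$, although extreme, has only finitely
many extreme restrictions to finite groups. For the function in
\eqref{eq:eighth} and $M=16,64,256,\dots$, the dimension is exactly $\sqrt M/4$.

Finally, exact evaluation becomes possible with a different data structure. For
$q$ a power of $2$ and $\mu=f/2$, each value at a rational point is described by
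a computable finite automaton, and one can decide whether a rational point
violates the cut derived from a rational row (section~\ref{s:automata}).

Other irregular extreme functions have been found since \cite{KZ}, with
infinitely many slopes \cite{BCDP} or with no point of continuity \cite{BCD}.
Closer to our subject are the function \texttt{bhk\_irrational} \cite{BHK},
where irrational numbers are part of the input, and the study of denominators of
piecewise linear extreme functions in \cite{KZsearch}. The passage from finite
groups to the infinite one, opposite to ours, is treated in \cite{KZinject}. We
know of no earlier work on the arithmetic nature of the values of $\psi$. We use
two theorems from transcendence theory, due to Nishioka \cite{Nishioka} and to
Adamczewski and Bugeaud \cite{AB}, and state them where they are needed.

\section{A digit formula for Basu et al.'s function}
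\label{s:formula}

Throughout, $q\ge3$ is an integer, $f$ and $\mu$ are rational numbers with
$0\le\mu<f<1$, and
\[
  \epsilon_i=(f-\mu)(q-2)q^{-i}\quad(i\ge1),\qquad \epsilon_1\le1-f .
\]
Then $\sum_i2^{i-1}\epsilon_i=f-\mu$, so $\mu$ is the number called $\mu^+$ in
\cite{KZ}. Implied constants may depend on $f$, $\mu$ and $q$.

The interval of \emph{level} $0$ is $[0,f]$. From the center of each interval of
level $i-1$ we remove an open \emph{gap of level $i$}, of length $\epsilon_i$.
This leaves $2^i$ closed intervals of level $i$, each of length
\[
  \ell_i=\mu2^{-i}+(f-\mu)q^{-i}.
\]
The points that are never removed form a Cantor set $K$ of measure $\mu$. For
$q=4$ and $\mu=f/2$ it is the Smith--Volterra--Cantor set, scaled by $f$.

Let $\psi_i$ be the continuous $\Z$-periodic function with $\psi_i(0)=0$ and
$\psi_i(f)=1$ that has a common slope on the intervals of level $i$, and slope
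$-1/(1-f)$ on the rest of $[0,1]$; see \cite[Fact~4.1]{BCCZ}. The $\psi_i$
converge uniformly, and their limit $\psi$ is extreme by
\cite[Theorem~5.7]{BCCZ} for $\mu>0$ and by \cite[section~5]{KZ} for $\mu=0$.

A point of $K$ has an \emph{address} $d=(d_1,d_2,\dots)$, where $d_i$ is $0$ or
$1$ according as the point lies in the left or the right subinterval at step
$i$. We call the point \emph{inner} if $d$ is not eventually constant. Every
other point of $[0,1]$ lies in $\{0\}\cup[f,1]$ or in the closure of a gap. Thus
the inner points are the ones where the Compendium returns an approximation. Put
\[
  u(x)=x+(1-f)\psi(x),\qquad U(d)=\sum_{i\ge1}d_i2^{-i},\qquad
  W(d)=\sum_{i\ge1}d_iq^{-i}.
\]
Fix a positive integer $c$ such that $a=c\mu$ and $b=c(f-\mu)(q-1)$ are
integers.

\begin{lemma}\label{l:formula}
The function $u$ is nondecreasing, constant on the closure of each gap, and
equal to $1$ on $[f,1]$. The point $x\in K$ with address $d$ satisfies
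\begin{equation}\label{eq:address}
  cx=aU(d)+bW(d),\qquad u(x)=U(d).
\end{equation}
If $x_0$ is the left endpoint of an interval of level $J$ and
$0\le x\le\ell_J$, then
\begin{equation}\label{eq:copies}
  u(x_0)+u(x)=u(x_0+x),\qquad u(x)+u(\ell_J-x)=u(\ell_J).
\end{equation}
\end{lemma}

\begin{proof}
We have $x=\sum_id_i(\ell_{i-1}-\ell_i)$, which is the first formula in
\eqref{eq:address}. The function $x+(1-f)\psi_i(x)$ rises linearly by $2^{-i}$
across each interval of level $i$ and is locally constant elsewhere in $[0,1]$.
For $i\ge J$ it satisfies \eqref{eq:copies}, because all intervals of level $J$
are subdivided in the same symmetric way. Now let $i\to\infty$.
\end{proof}

Hence $x\in[0,1]$ is inner exactly when $u(x)$ is not a dyadic rational, and in
that case $u$ takes the value $u(x)$ nowhere else. At a rational inner point,
$\psi$ is rational exactly when the address is eventually periodic.

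We also need the ordinary Cantor function $\tau\colon[0,1]\to[0,1]$, the
nondecreasing function with $\tau\bigl((q-1)W(d)\bigr)=U(d)$ for all addresses
$d$. A classical rule computes $\tau(t)$ from a base-$q$ expansion of $t$:
truncate after the first digit other than $0$ and $q-1$, if there is one;
replace all nonzero digits by $1$; read the result in base $2$.

\section{Failure of rational arithmetic when $4$ divides $q$}
\label{s:irrational}

Write $G_M=\frac1M\Z\cap[0,1)$. Part (i) of the next theorem is the familiar
fact that the Cantor function preserves rationality. Part (ii) shows that, for
$4\mid q$, this property singles out K\"oppe and Zhou's limiting case.

\begin{theorem}\label{t:irrational}
\begin{enumerate}[\rm(i)]
\item If $\mu=0$, then $\psi(x)$ is rational for every rational $x$ and can be
computed exactly.
\item If $\mu>0$ and $4\mid q$, then $\psi$ is irrational at $(\mu+o(1))2^n$
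points of $G_{2^n}$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

A closed set of positive measure need not contain any rational number. So we
first have to keep rational points out of the gaps of high level.

\begin{lemma}\label{l:gaps}
Let $4\mid q$. Given $M$, let $p$ be its largest divisor coprime to $q$, and let
$\nu\ge0$ be the least integer with $M\mid pq^\nu$.
\begin{enumerate}[\rm(i)]
\item If $G_M$ meets the closure of a gap of level $j$, then $j<\nu+2pb$.
\item The number of inner points in $G_M$ is $\mu M+o(M)$ as $M\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\theta_0,\dots,\theta_h\in\frac1{pb}\Z$ a \emph{chain of length $h$} if
\[
  \tfrac1{q-1}\le\theta_0\le1,\qquad
  \theta_{l+1}=\frac{\theta_l+\delta_l}{q}
  \quad\text{with }\delta_l\in\{0,1\},\ \delta_0=0 .
\]
By induction, $0<\theta_l<\frac1{q-1}$ for $l\ge1$. Also, $\theta_l$ is the
representative in $(0,1]$ of $q\theta_{l+1}$ modulo $1$. So the last term
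determines the whole chain, including its length: go backwards until a term is
at least $\frac1{q-1}$. There are therefore at most $pb$ chains. Since initial
segments of chains are chains, every chain has length less than $pb$.

Next we claim that, uniformly in $p$,
\begin{equation}\label{eq:chains}
  \#\{\text{chains of length at least }H\}=O(p/\sqrt H).
\end{equation}
There are none if $pb\le H$. Otherwise put $h=\lfloor\log_4H\rfloor$. The last
term of such a chain lies in one of $2^h$ intervals of length $q^{-h}$, given by
the last $h$ digits $\delta_l$. The number of possible last terms is thus at
most $2^h(pbq^{-h}+1)\le pb(2^{-h}+2^h/H)$, which proves \eqref{eq:chains}.

Now let $x\in G_M$ lie in the closure of a gap of level $j$. The endpoints of
the gap have addresses $d_1\dots d_{j-1}0111\dots$ and
$d_1\dots d_{j-1}1000\dots$. At both of them $U=z/2^j$ with the same integer
$z$. Setting $m=\sum_{i<j}d_iq^{j-i}$, we obtain from \eqref{eq:address}
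\begin{equation}\label{eq:theta}
  b(m+\theta)=q^jcx-az(q/2)^j\qquad\text{for some }
  \theta\in[\tfrac1{q-1},1].
\end{equation}
Let $h$ be an integer with $0\le h\le\min\{j/2,\,j-\nu\}$. Then $q^h$ divides
$pq^jx$. Because $4\mid q$, it also divides $(q/2)^j$. Hence
$pb(m+\theta)\in q^h\Z$, and the numbers
\[
  \theta_l=\frac{m+\theta}{q^l}-\Bigl\lfloor\frac m{q^l}\Bigr\rfloor
  \qquad(0\le l\le h)
\]
lie in $\frac1{pb}\Z$. They form a chain, the $\delta_l$ being the base-$q$
digits of $m$ from right to left. If $j\ge\nu+2pb$ we could take $h=pb$, which
is impossible. This proves (i).

For (ii), let $J=\lceil0.9\log_2M\rceil$. The intervals of level $J$ contain
$2^J(M\ell_J+O(1))=\mu M+o(M)$ points of $G_M$, including all the inner ones.
Apart from at most $2^{J+1}=o(M)$ endpoints, each of these points is inner or
lies in the closure of a gap of level $j>J$. It remains to count the latter.

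Since $4\mid q$, we have $\nu\le1+\log_3M$, which is at most $3J/4$ for large
$M$. So each such point $x$ gives a chain of length $\lfloor j/4\rfloor$. The
chain leaves four possibilities for $j$. For each of them it determines $q^jcx$
modulo $1$, by \eqref{eq:theta}, and this leaves at most
$\gcd(q^jc,M)\le cM/p$ possibilities for $x$. By \eqref{eq:chains} the number of
such points is $O(M/\sqrt J)=o(M)$.
\end{proof}

The second lemma limits periodic addresses. For an eventually periodic sequence
$\Delta$, let $\tilde\Delta$ be the purely periodic sequence that eventually
agrees with it. Let $v_2$ denote the $2$-adic valuation.

\begin{lemma}\label{l:preperiod}
Let $4\mid q$, and let $\Delta$ be eventually periodic with entries in
$\{-1,0,1\}$. If $aU(\Delta)+bW(\Delta)\in\frac1M\Z$, then
$\Delta_i=\tilde\Delta_i$ for all $i>v_2(M)/2+b$.
\end{lemma}

\begin{proof}
Put $\eta=\Delta-\tilde\Delta$. We may assume that $\eta\ne0$ and that its last
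nonzero entry $\eta_s\in\{\pm1,\pm2\}$ has index $s>b\ge v_2(b)+1$. The numbers
$U(\tilde\Delta)$ and $W(\tilde\Delta)$ have odd denominators, and
$v_2(aU(\eta))\ge-s$. Since $4\mid q$, the last term of $W(\eta)$ has smaller
valuation than all the others. Hence
\[
  v_2(bW(\eta))\le v_2(b)+1-2s<-s .
\]
So $aU(\Delta)+bW(\Delta)$ has the same valuation as $bW(\eta)$, and
$-v_2(M)\le b-2s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:irrational}]
(i) For $\mu=0$, Lemma~\ref{l:formula} gives $u(x)=\tau(x/f)$ on $[0,f]$. The
rule for $\tau$ turns an eventually periodic expansion into an eventually
periodic one.

(ii) By Lemma~\ref{l:gaps}(ii), it suffices to show that only $o(2^n)$ points
$x\in G_{2^n}\cap K$ have an eventually periodic address $d$. By
Lemma~\ref{l:preperiod}, there are $O(3^{n/2})$ possibilities for
$\eta=d-\tilde d$. The number
\[
  cx-aU(\eta)-bW(\eta)=aU(\tilde d)+bW(\tilde d)
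\]
has odd denominator. So if $x$ and $x'$ give the same $\eta$, the dyadic
rational $c(x-x')$ is an integer. Each $\eta$ therefore comes from at most $c$
points, and the total is $O(3^{n/2})=o(2^n)$.
\end{proof}

\section{Transcendental values of Basu et al.'s example}
\label{s:transcendental}

In this section $q=2^k$ with $k\ge2$, and $\mu=f/2$. The example of
\cite[section~3]{BCCZ} is the case $k=2$. Formula \eqref{eq:address} becomes
\begin{equation}\label{eq:stretch}
  \frac{2x}f=U(d)+V(d),\qquad\text{where}\quad
  V(d)=(q-1)W(d)=\sum_{i\ge1}d_{\lceil i/k\rceil}2^{-i}.
\end{equation}
The binary digits of $V(d)$ are those of $U(d)$, each repeated $k$ times.

\begin{theorem}\label{t:transcendental}
Let $q=2^k$, $\mu=f/2$ and $N\ge1$. Exactly $2^N$ of the multiples of
$f/2^{N+1}$ in $[0,1)$ have an irrational value under $\psi$. Each of these
values is transcendental, and together they generate a field of transcendence
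degree $N-\lfloor N/k\rfloor$ over $\Q$. In particular, no finitely generated
field contains $\psi(\Q)$.
\end{theorem}

The values will be expressed by the lacunary series
\[
  g_m(z)=\sum_{j\ge0}(-1)^jz^{mk^j},\qquad
  m\in I=\{\lfloor N/k\rfloor+1,\dots,N\}.
\]
Transcendence results for series of this kind go back to Kempner
\cite{Kempner}. The next lemma is a routine application of Mahler's method,
along the lines of Kubota and of Loxton and van der Poorten (see
\cite{NishiokaBook}). We include the proof for completeness.

\begin{lemma}\label{l:mahler}
The numbers $g_m(\frac12)$, $m\in I$, are algebraically independent.
\end{lemma}

\begin{proof}
Nishioka's theorem \cite{Nishioka}, as stated in \cite[Theorem~1.1]{AF}, says
the following. Let a vector $\mathbf g$ of power series with algebraic
coefficients satisfy $\mathbf g(z)=A(z)\mathbf g(z^k)$, where $A$ is an
invertible matrix over $\overline\Q(z)$. Let $\alpha$ be algebraic with
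$0<|\alpha|<1$, and let $A(\alpha^{k^j})$ be defined and invertible for all
$j\ge0$. Then the transcendence degree of $\mathbf g(\alpha)$ over
$\overline\Q$ equals that of $\mathbf g(z)$ over $\overline\Q(z)$.

Since $g_m(z)=z^m-g_m(z^k)$, the vector formed by $1$ and the $g_m$ satisfies
such a system, with a polynomial matrix of determinant $\pm1$. It thus suffices
to prove that the $g_m$ are algebraically independent over $\C(z)$.

Suppose not. Choose a nonzero relation $F\in\C(z)[X_m:m\in I]$ of least total
degree $t$ and, subject to this, with the fewest monomials of degree $t$. Scale
it so that one of these has coefficient $1$. Let $F^*$ arise from $F$ by the
substitution $z\mapsto z^k$, $X_m\mapsto z^m-X_m$. Then $F^*-(-1)^tF$ is a
relation with fewer monomials of degree $t$, so $F^*=(-1)^tF$. The coefficients
of degree $t$ are therefore invariant under $z\mapsto z^k$, hence constant.

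A suitable partial derivative of $F$ of order $t-1$ in the $X_m$ has the form
$Q=\sum_mc_mX_m+R(z)$, with constants $c_m$ that are not all zero. By the chain
rule $Q^*=-Q$, that is,
\[
  R(z)+R(z^k)=-\sum_{m\in I}c_mz^m .
\]
So $R(z)$ and $R(z^k)$ have the same finite poles, with multiplicity. As the
second has $k$ times as many as the first, $R$ is a polynomial. It is nonzero,
and $R(0)=0$. Its lowest exponent $l$ occurs on the right, so $l>N/k$. Then the
left side has degree at least $kl>N$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:transcendental}]
At rational points that are not inner, $\psi$ is rational. Let $x$ be inner,
with address $d$. The two tails $\sum_{i>N}d_i2^{N-i}$ and
$\sum_{i>N}d_{\lceil i/k\rceil}2^{N-i}$ lie in $(0,1)$ and have unique binary
expansions. By \eqref{eq:stretch}, $x$ is a multiple of $f/2^{N+1}$ if and only
if they add up to $1$, that is,
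\begin{equation}\label{eq:recursion}
  d_i=1-d_{\lceil i/k\rceil}\qquad\text{for all }i>N .
\end{equation}
Every choice of $d_1,\dots,d_N$ extends to exactly one solution of
\eqref{eq:recursion}, and no solution is eventually constant. So exactly $2^N$
of the multiples are inner.

For such a point put $e_i=d_{i+1}-d_i$, so that
$U(d)=d_1+\sum_{i\ge1}e_i2^{-i}$. For $i>N$, \eqref{eq:recursion} gives
$e_i=-e_{i/k}$ if $k\mid i$, and $e_i=0$ otherwise. Hence
\begin{equation}\label{eq:value}
  u(x)=d_1+\sum_{1\le i\le N/k}e_i2^{-i}+\sum_{m\in I}e_m\,g_m(\tfrac12).
\end{equation}
Let $m_0=\min I=\lceil(N+1)/k\rceil$. Then
\begin{equation}\label{eq:odd}
  \sum_{m\in I}e_m=d_{N+1}-d_{m_0}=1-2d_{m_0}=\pm1 .
\end{equation}
So the vector $(e_m)_{m\in I}$ is nonzero, and $\psi(x)$ is transcendental by
Lemma~\ref{l:mahler}. Given $m\in I$, the choice $d_1=\dots=d_m=0$,
$d_{m+1}=\dots=d_N=1$ yields $d_{N+1}=1$ and makes this vector the unit vector
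at $m$. Thus the values generate exactly the field
$\Q(g_m(\frac12):m\in I)$.
\end{proof}

\begin{remark}
For $k=2$ and $N=1$, the point $f/4$ has the address
$0\,1\,00\,1111\,00000000\dots$, and $u(f/4)$ equals
$\kappa=\sum_{j\ge0}(-1)^j2^{-2^j}$. This proves \eqref{eq:eighth}; see
Table~\ref{tab:values} for more values. Equivalently, the part of the
Smith--Volterra--Cantor set in $[0,\frac14]$ has the transcendental measure
$\kappa/2$.
\end{remark}

\begin{table}[ht]
\caption{Basu et al.'s example with $f=\frac12$; here $\kappa=0.308609\ldots$}
\label{tab:values}
\begin{tabular}{@{}*9c@{}}
\toprule
$16x$&1&2&3&4&5&6&7&8\\
\midrule
$\psi(x)$&$\frac78-2\kappa$&$2\kappa-\frac14$&$\frac58$&$\frac12$&$\frac38$&
$\frac54-2\kappa$&$2\kappa+\frac18$&$1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Non-extremality of the restrictions to finite cyclic groups}
\label{s:finite}

Dey et al.\ \cite{DRLM} prove piecewise linear functions extreme by showing that
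their restrictions to a sequence of finer and finer cyclic groups are extreme.
For continuous piecewise linear functions with rational breakpoints, a single
well-chosen group is enough \cite{BHK}. We show that $\psi$ has no such sequence
of groups when $\mu>0$ and $4\mid q$.

Let $f\in G_M$, and regard $G_M$ as a group under addition modulo $1$. The
minimal functions of the finite problem are the subadditive
$\pi\colon G_M\to\R$ with $\pi(0)=0$ and $\pi(x)+\pi(f-x)=1$. They form a
polytope whose vertices are the extreme functions. Let $D(M)$ be the dimension
of the smallest face that contains the restriction of $\psi$.

Call a pair $x,x'\in G_M$ \emph{additive} if $\psi(x)+\psi(x')=\psi(x+x')$. Call
$\varphi\colon G_M\to\R$ a \emph{perturbation} if $\varphi(f)=0$ and
$\varphi(x)+\varphi(x')=\varphi(x+x')$ for all additive pairs. These are the
homogeneous versions of the constraints that are tight at $\psi$. So $D(M)$ is
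the dimension of the space of perturbations.

\begin{theorem}\label{t:log}
Let $\mu>0$ and $4\mid q$. Then $D(M)\ge\frac12\log_3M-O(1)$ for all $M$ with
$f\in G_M$. In particular, the restriction of $\psi$ to $G_M$ is extreme for
only finitely many $M$.
\end{theorem}

\begin{proof}
Let $P$ be a common eventual period of the base-$q$ expansions of the two
rational numbers $\rho_t=t(c-a)/b+1/(q-1)$, $t\in\{0,1\}$. It does not depend on
$M$. Define $\varphi_i(x)=d_{i+P}-d_i$ if $x\in G_M$ is inner with address $d$,
and $\varphi_i(x)=0$ otherwise. We claim that $\varphi_i$ is a perturbation for
all large $i$. Clearly $\varphi_i(f)=0$, and since $G_M$ is finite, we may treat
one additive pair at a time.

Write $x+x'=x''+t$ with $x''\in G_M$ and $t\in\{0,1\}$. Additivity means that
$u(x)+u(x')=u(x'')+t$. So the number of dyadic rationals among these three
values is $3$, $1$ or $0$. If it is $3$, then $\varphi_i$ vanishes at all three
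points. If it is $1$, the addresses of the two inner points are eventually equal
(when $x''$ is one of them) or eventually complementary (when it is not). In
both cases $\varphi_i(x)+\varphi_i(x')=\varphi_i(x'')$ for large $i$. If it is
$0$, let $d,d',d''$ be the three addresses. By \eqref{eq:address},
\[
  W(d+d'-d''+\mathbf 1)=\rho_t ,
\]
where $\mathbf 1=(1,1,\dots)$. The sequence on the left has entries in
$\{0,1,2,3\}$, so it is a base-$q$ expansion of $\rho_t$. Hence $d+d'-d''$ is
eventually $P$-periodic, and the claim follows.

Say $\varphi_i$ is a perturbation for $i\ge i_0$. These functions are linear
combinations of at most $D(M)$ among them, and they take values in
$\{-1,0,1\}$. So $\Phi(x)=(\varphi_i(x))_{i\ge i_0}$ takes at most $3^{D(M)}$
values on $G_M$.

If two inner points have the same image under $\Phi$, the difference of their
addresses is eventually $P$-periodic. By Lemma~\ref{l:preperiod}, it is
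$P$-periodic beyond the index $s=\lfloor v_2(M)/2\rfloor+b$. So the two points
coincide if their addresses agree in the first $s+P$ places. Each fiber of
$\Phi$ thus contains at most $2^{s+P}=O(\sqrt M)$ inner points. By
Lemma~\ref{l:gaps}(ii), $3^{D(M)}=\Omega(\sqrt M)$.
\end{proof}

For the functions of section~\ref{s:transcendental} and suitable $M$, the
dimension is much larger and can be found exactly.

\begin{theorem}\label{t:exact}
Let $q=2^k$, $\mu=f/2$ and $J\ge1$, and suppose that $M=2q^J/f$ is an integer.
Then $D(M)=\frac12(q/2)^J$.
\end{theorem}

\begin{proof}
For the lower bound we use the proof of Theorem~\ref{t:transcendental} with
$N=kJ$. Let $e(x)=(e_m)_{m\in I}$ for inner $x\in G_M$, and $e(x)=0$ otherwise.
By \eqref{eq:value} and Lemma~\ref{l:mahler}, every additive pair satisfies
$e(x)+e(x')=e(x+x')$. By \eqref{eq:odd}, each nonzero value of $e$ has odd
coordinate sum, so at least one of these three vectors is zero. It follows that
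$\chi\circ e$ is a perturbation for \emph{every} odd function
$\chi\colon\Z^I\to\R$.

The digits $d_m$, $m\in I$, are arbitrary and determine $e(x)$. Conversely
$e(x)$ determines $d_{m_0}$ by \eqref{eq:odd}, and then the other $d_m$. So $e$
takes $2^{N-J}$ nonzero values. They come in opposite pairs, because
complementing all digits negates $e$. Hence
$D(M)\ge2^{N-J-1}=\frac12(q/2)^J$.

For the upper bound, note that all endpoints of intervals of level $J$ lie in
$G_M$. Let $\varphi$ be a perturbation. The pair $x,-\frac1M$ is additive
whenever $u$ is constant on $[x-\frac1M,x]$. Summing over $[f,1]$ and using
$\varphi(f)=\varphi(0)=0$, we get $\varphi(-\frac1M)=0$. So $\varphi$ vanishes on
$[f,1]$ and is constant on the closure of each gap of level at most $J$.

By the first identity in \eqref{eq:copies}, $\varphi$ changes by
$\varphi(\ell_J)$ across each interval of level $J$. Thus
$2^J\varphi(\ell_J)=\varphi(f)=0$, and $\varphi$ is determined by its restriction
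to $[0,\ell_J]$. By the second identity, $\varphi(\ell_J-x)=-\varphi(x)$ there.
Therefore
\begin{equation}\label{eq:upper}
  D(M)\le\tfrac12(M\ell_J-1),
\end{equation}
and $M\ell_J=(q/2)^J+1$.
\end{proof}

\begin{remark}
For $f=\frac12$ the theorem gives $D(M)=\frac12(M/4)^{1-1/k}$. The whole
polytope has dimension less than $M/2$, so the exponent tends to the largest
possible one as $k$ grows. The 1-slope function behaves differently. The proof
of \eqref{eq:upper} only needs the endpoints of level $J$ to lie in $G_M$. For
$\mu=0$, $f=\frac12$ and $M=2q^J$ it gives $D(M)=0$, so infinitely many
restrictions are extreme.
\end{remark}

\section{Exact evaluation by finite automata}
\label{s:automata}

We return to $q=2^k$ and $\mu=f/2$. A sequence is \emph{$k$-automatic} if a
finite automaton, reading the base-$k$ digits of $i\ge0$ from the left, outputs
its $(i+1)$st term. Adamczewski and Bugeaud \cite[Theorem~2]{AB} proved that a
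real number whose digits in an integer base form an automatic sequence is
rational or transcendental. Lehr \cite{Lehr} showed that, for a fixed base and
fixed $k$, such numbers form a vector space over $\Q$. Part (iii) below uses a
standard argument in that spirit.

\begin{theorem}\label{t:automata}
Let $q=2^k$ and $\mu=f/2$.
\begin{enumerate}[\rm(i)]
\item There is an algorithm that, given a rational $x\in[0,1)$, returns either
$u(x)$ as a dyadic rational, or an automaton showing that the binary digits of
$u(x)$ are $k$-automatic.
\item Every element of $\psi(\Q)$ is rational or transcendental.
\item There is an algorithm that, given finitely many rational numbers $r_j$ and
$y_j$, decides whether $\sum_j\psi(r_j)y_j$ is less than, equal to, or greater
than~$1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{l:gaps}(i), a computable number of steps of the construction
decides whether $x$ is inner, and finds $u(x)$ if it is not. So let $x$ be inner
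with address $d$, and put $\xi=2x/f$. Let $U_i$ and $V_i$ be the values of $U$
and $V$ at the shifted sequence $(d_{i+1},d_{i+2},\dots)$. Multiplying
\eqref{eq:stretch} by $2^{ki+r}$, we obtain
\begin{equation}\label{eq:transition}
  U_{ki+r}\equiv2^{ki+r}\xi-2^rV_i\pmod1\qquad(i\ge0,\ 0\le r<k).
\end{equation}

Choose $L\ge1$ with $2^L(2^L-1)\xi\in\Z$, and put $B=2^{2L+2}(2^L-1)$. The
\emph{type} of $i$ is the pair $(\lfloor BU_i\rfloor,\lceil BU_i\rceil)$. Two
indices have the same \emph{phase} if they are equal, or if they are both at
least $L$ and congruent modulo $L$. The \emph{state} of $i$ consists of its type
and its phase. There are finitely many states, and the state of $i$ determines
$d_{i+1}=\lfloor2U_i\rfloor$. We show how to compute the state of $ki+r$ from
$r$ and the state of $i$.

The phase of $i$ gives the phase of $ki+r$, and hence $2^{ki+r}\xi$ modulo $1$,
which is a multiple of $\frac1B$. By \eqref{eq:transition}, it remains to
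compare $V_i$ with each $t\in\frac1{qB}\Z\cap[0,1]$. As $U_i$ is not dyadic,
$V_i$ is the only point that $\tau$ maps to $U_i$. So $V_i-t$ has the sign of
$U_i-\tau(t)$.

Now $t$ has a base-$q$ expansion with preperiod at most $L+2$ and period
dividing $L$. If all its digits are $0$ or $q-1$, then $\tau(t)$ has a binary
expansion with the same preperiod and period. Otherwise some other digit occurs
within the first $2L+2$ places, and $\tau(t)\in2^{-2L-2}\Z$. In both cases
$\tau(t)\in\frac1B\Z$. So the type of $i$ settles the comparison.

The initial state is that of $i=0$. To find it we compare $u(x)$ with each
$t\in\frac1B\Z\cap[0,1]$. This is the same as comparing $x$ with the point of
$K$ whose address is a binary expansion of $t$. That point is rational and is
given by \eqref{eq:address}.

(ii) This follows from (i) and the theorem of Adamczewski and Bugeaud.

(iii) After clearing denominators, we need the sign of
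$\omega=z_0+\sum_{i\ge1}\alpha_i2^{-i}$, where $z_0\in\Z$ and the integers
$\alpha_i$ are generated by the product of the automata from (i). Let $A$ bound
the absolute values of its outputs, and put $z_i=2z_{i-1}+\alpha_i$. Then
$|2^i\omega-z_i|\le A$. So $\omega=0$ if all $z_i$ lie in $[-A,A]$, and otherwise
$\omega$ has the sign of the first $z_i$ that does not.

Replace the integers above $A$ and below $-A$ by two absorbing symbols
$\pm\infty$. Each step $z\mapsto2z+\alpha$ becomes a map on a finite set. For a
state $s$, let $T_j(s)$ be the composite of these maps over the outputs reached
from $s$ by the $k^j$ words of length $j$, in lexicographic order. Then
$T_{j+1}(s)$ is the composite of the maps $T_j(s')$ over the $k$ successors $s'$
of $s$. So the table $T_{j+1}$ is determined by the table $T_j$. There are
finitely many possible tables, and we compute them until one repeats. At the
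initial state, $T_j$ carries out the first $k^j$ steps of the recursion.
Applying these maps to $z_0$ therefore shows whether $+\infty$ or $-\infty$ is
ever reached.
\end{proof}

\begin{remark}
The automaton in (i) has $2^{O(L)}$ states, and $L$ can be of the order of the
denominator of $x$; we make no claim of efficiency. Theorem~\ref{t:automata}
concerns evaluation only. It does not provide the extremality test for limit
functions that is asked for in \cite{KZ}.
\end{remark}

\begin{openquestion}
Both lemmas of section~\ref{s:irrational} use $4\mid q$. If $\mu>0$ and
$4\nmid q$, for instance $q=3$, must $\psi$ still take an irrational value at
some rational point?
\end{openquestion}

\end{document}
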